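# The Common Velocity Capability of a Spatial Serial Manipulator Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based approaches certify the velocities that a manipulator can produce throughout a box of joint configurations by enclosing its Jacobian in an interval matrix. The enclosure is conservative, and one may hope that a finer method would recover a guaranteed fraction of the true capability. This work shows that, unless P = NP, no polynomial-time method does so when the number $n$ of joints is part of the input. The result holds for spatial revolute manipulators with exactly known geometry, unit speed limits, a task of dimension three or six, and arbitrarily narrow joint intervals. In particular, deciding that a box is free of singularities is strongly co-NP-hard. Unconditionally, bisection with interval Jacobians can need $2^{n/2}/(3n)$ boxes to certify any velocity ball, even when one of radius $\Omega(n^{-2})$ exists. Two schemes show what remains possible. Additive error $\varepsilon$ is attainable in time polynomial in the input size and $1/\varepsilon$, with reach and speeds normalized. For planar manipulators with small integer speed limits, the radius also has a relative approximation scheme.

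## I. Introduction

A robot that re-plans its motion online needs to know which task velocities will stay available while its configuration changes or is imperfectly known. For a serial manipulator these velocities are governed by the model

$$\mathbf J(\mathbf q)\dot{\mathbf q}=\dot{\mathbf x},\qquad \mathbf J(\mathbf q)\in\mathbb R^{m\times n}.$$

The velocities attainable at every configuration of a box $[\mathbf q]$ form its *common velocity capability*.

Pickard, Padois, Hladík and Daney [1] compute inner approximations of this set in two stages. They replace the Jacobians by an interval matrix, and then inscribe polytopes, cubes and balls in the set associated with that matrix. They note that the first stage overestimates the set of Jacobians, and they explore large boxes by bisection. Interval bisection is also used for wrench feasibility [2], and enclosures that retain more dependencies are used in trajectory design [3]. The question studied here is how much of the loss such refinements can recover efficiently.

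The co-NP-hardness theorem of [1] does not answer this question. Like the hardness of interval regularity [4], it concerns arbitrary matrices with a growing number $m$ of rows. A single end-effector has $m\le6$, and membership in the relaxed set is then decided by at most $64$ linear programs [1, Theorem 3].

The obstacle found here lies in the singularities. Their description by lines meeting all joint axes is classical [5], [6], and recursive [7] and gradient-based [8] procedures for locating them are available. We know of no earlier hardness result for detecting them within joint limits. The closest reductions encode Partition by folding rulers [9] or flattening fixed-angle chains [10]. We borrow the idea of representing a sign by a fold. Those folds are half-turns, which a narrow box excludes.

The main contribution of this work is a family of manipulators in which the folds are arbitrarily small rotations. Up to a polynomial factor, the largest common velocity ball has a radius equal to the optimum of a number partitioning problem. This gives both the inapproximability result and the bound on bisection. The accompanying approximation schemes use the standard technique of dynamic programming on rounded states [11].

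Section II fixes the notation, and Section III defines the problems and the family. Section IV proves the lower and upper bounds. Section V applies them to other performance measures.

## II. Notation

An interval is written $[x]=[\underline x,\overline x]$, and $[\pm\delta]$ denotes the box $[-\delta,\delta]^n$. Angles are in radians. The norm $\|\cdot\|$ is Euclidean, with unit ball $\mathcal B$.

A manipulator with $n$ revolute joints is described at $\mathbf q=\mathbf 0$ by:

1. the unit directions $\boldsymbol\omega_i$ of its axes;
2. points $\mathbf c_i$ on these axes;
3. its end point $\mathbf p$.

The joint velocities range over $[\dot{\mathbf q}]=\prod_i[-v_i,v_i]$, with $v_i>0$. Inputs to algorithms are rational unless stated otherwise. As in [1], collisions are not modeled.

Each link $i=0,\dots,n$ carries a frame, and all frames coincide at $\mathbf q=\mathbf 0$. Frames $i$ and $i-1$ are the *distal* and *proximal* frames of joint $i$. Coordinates pass from the distal to the proximal frame by the rotation through $q_i$ about $\mathbf c_i+\mathbb R\boldsymbol\omega_i$.

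Let $\mathbf w=(\mathbf f,\boldsymbol\mu)$ be a wrench at the end point. The entries of $\mathbf J(\mathbf q)^T\mathbf w$ are the torques

$$\tau_i=\boldsymbol\omega_i\cdot\big((\mathbf P-\mathbf c_i)\times\mathbf f+\boldsymbol\mu\big).\tag{1}$$

Here $\mathbf P$ is the current end point, and either frame of joint $i$ may be used.

The *pose task* has $m=6$. The *position task* has $m=3$, or $m=2$ in the plane, and $\boldsymbol\mu=\mathbf 0$. In (1), $\mathbf P$ may be replaced by any point of the line of action $\ell=\mathbf P+\mathbb R\mathbf f$.

## III. Classes of Problems

### A. The exact and relaxed problems

The common velocity capability is

$$V([\mathbf q])=\bigcap_{\mathbf q\in[\mathbf q]}\mathbf J(\mathbf q)[\dot{\mathbf q}].$$

For an interval matrix $[\mathbf J]$ containing all these Jacobians, the relaxation used in [1] is

$$\Omega_{\forall\exists}([\mathbf J],[\dot{\mathbf q}])=\bigcap_{\mathbf A\in[\mathbf J]}\mathbf A[\dot{\mathbf q}]\subseteq V([\mathbf q]).$$

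The zonotope $\mathbf J(\mathbf q)[\dot{\mathbf q}]$ has support function $\sum_iv_i|\tau_i|$. Therefore

$$V([\mathbf q])=\{\mathbf b\mid(\forall\mathbf w)\ \mathbf w\cdot\mathbf b\le g(\mathbf w)\},\qquad g(\mathbf w)=\min_{\mathbf q\in[\mathbf q]}\sum_iv_i|\tau_i|.$$

This set is convex and symmetric, so a largest inscribed ball is centered at the origin. Its radius is

$$r([\mathbf q])=\min_{\|\mathbf w\|=1}g(\mathbf w).\tag{2}$$

It vanishes exactly when the box contains a *singular* configuration, that is, one with $\operatorname{rank}\mathbf J(\mathbf q)<m$.

### B. A family of manipulators

Let $0<\delta\le0.1$ and $D=\delta/4$. Take $k\ge1$ positive numbers $\eta_j$ with

$$\sum_{j=1}^k\eta_j\le\frac{\delta^2}{40}=\frac{\delta D}{10}\le0.01D,\tag{3}$$

and put

$$\Gamma=\min_{\sigma\in\{\pm1\}^k}\Big|\sum_j\sigma_j\eta_j\Big|.$$

Define the heights

$$h_0=-D,\quad h_1=0,\quad h_{j+1}=h_j+\eta_j\ \ (1\le j\le k),\quad h_{k+2}=h_{k+1}+D.$$

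The manipulator has $n=2k+5$ joints with unit speed limits. From the base, its axes are

$$X_0,\ Z_0,\ X_1,\ Z_1,\ \dots,\ X_{k+1},\ Z_{k+1},\ X_{k+2}.$$

At $\mathbf q=\mathbf 0$:

- every *vertical* axis $Z_j$ is the $z$-axis;
- $X_j$ has direction $\mathbf e_x$ and passes through $(0,a_j,h_j)$;
- $a_0=a_{k+2}=0$, and $a_j=1$ for the *elbows* $X_1,\dots,X_{k+1}$;
- the end point is $(2,2,h_{k+2})$.

For the pose task we append a spherical wrist. Its three axes pass through the end point, with directions $\mathbf e_x,\mathbf e_y,\mathbf e_z$ at $\mathbf q=\mathbf 0$.

Consider a pure force, in a frame where $f_x\ne0$. Its line $\ell$ crosses the plane $x=0$ at a *piercing point* $(0,y,z)$. For the joints adjacent to that frame, (1) becomes

$$\tau(Z_j)=-yf_x,\qquad\tau(X_j)=(y-a_j)f_z-(z-h_j)f_y.\tag{4}$$

Zero torque at the vertical joints thus keeps the piercing point on the $z$-axis. An elbow preserves the distance of this point from $X_j$, so it can only leave the point in place or reflect its height about $h_j$. These choices will produce the signs $\sigma_j$.

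## IV. Inner Approximations

### A. The largest ball for the family

**Lemma 1 (Nearly singular configurations).** *For the position task and every $\sigma\in\{\pm1\}^k$, there are $\mathbf q^\sigma\in[\pm\delta]$ and a unit force, with $f_y>0$ in the base frame, such that*

$$\tau_1=f_y\sum_j\sigma_j\eta_j,\qquad\tau_2=\dots=\tau_n=0.$$

*Proof.* Put $u_{k+1}=D$ and $u_j=u_{j+1}+\sigma_j\eta_j$. By (3), $|u_j-D|\le0.01D$. Let $s_j=\sqrt{2u_j^2/D^2-1}$. Denote by $\ell_j^\pm$ the line directed from $(0,0,h_j\pm u_j)$ to $(s_j,1,h_j)$. It meets both the $z$-axis and $X_j$.

Set $\sigma_{k+1}=1$ and $\sigma_0=-1$. Working from the tip, we choose the angles so that $\ell$ has coordinates $\ell_j^{\sigma_j}$ in the distal frame of each elbow $X_j$, and $\ell_j^{\sigma_{j-1}}$ in its proximal frame.

*The last two joints.* Their axes meet at $\mathbf c=(0,0,h_{k+2})$. Let $\ell$ run from $\mathbf c$ to the end point. In frame $n-1$ the vector between these points is

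$$\mathbf d=2(1,\cos q_n,\sin q_n).\tag{5}$$

The line $\ell_{k+1}^+$ starts at $\mathbf c$ and has direction $(1,1,-D)$. The choice $q_n=-\arcsin\big(D\sqrt{2/(2+D^2)}\big)$ gives $\mathbf d$ the same elevation, and $|q_n|\le2D$. The azimuth $\arctan(\cos q_n)$ of $\mathbf d$ differs from $\pi/4$ by at most $1-\cos q_n\le D^2$. Joint $Z_{k+1}$ corrects this difference.

*The elbows.* The rotation through $2\arctan u_j$ about $X_j$ takes $\ell_j^+$ to $\ell_j^-$. We therefore set

$$q(X_j)=(\sigma_j-\sigma_{j-1})\arctan u_j,\tag{6}$$

which has magnitude at most $2.02D\le\delta$.

*The joints $Z_j$, $1\le j\le k$.* Since $h_{j+1}+\sigma_ju_{j+1}=h_j+\sigma_ju_j$, the lines $\ell_{j+1}^{\sigma_j}$ and $\ell_j^{\sigma_j}$ start at the same point of the $z$-axis. Both have slope $-\sigma_jD/\sqrt2$. A rotation about the $z$-axis thus takes the first to the second.

The sines of their azimuths are $D/(\sqrt2u_{j+1})$ and $D/(\sqrt2u_j)$. These are below $0.72$ and differ by at most $\eta_j/D$. As $\arcsin$ is $2$-Lipschitz on $[0,0.72]$,

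$$\sum_{j=1}^k|q(Z_j)|\le\sum_{j=1}^k\frac{2\eta_j}{D}\le\frac\delta5.\tag{7}$$

*The first two joints.* Set their angles to zero. The line $\ell$ meets every axis except possibly $X_0$, so $\tau_2=\dots=\tau_n=0$. In the base frame it is $\ell_1^-$, with piercing point $(0,0,-u_1)$. By (4), $\tau_1=(u_1-D)f_y$, as required. ∎

The converse must cover every configuration and every force. In particular, it must prevent the joint rotations from accumulating until $\ell$ lies in a plane $x=0$, where (4) no longer applies.

**Lemma 2 (Torque bound).** *For the position task, every $\mathbf q\in[\pm0.1]$ and every unit force satisfy*

$$\max_i|\tau_i|\ge\frac{\delta\Gamma}{40n}.$$

*Proof.* Put $\varepsilon=\max_i|\tau_i|$ and $E=5n\varepsilon/D$. The claim is $\Gamma\le2E$. If $E>D/200$, it follows from (3). Assume therefore that $E\le D/200$. Since $D\le1/40$, this implies $\varepsilon<10^{-6}$.

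We follow $\ell$ through frames $n-2,n-3,\dots,2$. Each is adjacent to one vertical joint and one elbow $X_j$. In such a frame write

$$\zeta=z-h_j,\qquad\gamma=\sqrt{1-f_x^2},\qquad\varphi(t)=\frac t{\sqrt{1+t^2}}.$$

Call the frame *regular* if $0.6\le\gamma\le0.8$ and $\big||\zeta|-D\big|\le0.02D$. A regular frame has $|f_x|\ge0.6$.

*Step 1: estimates in one frame.* Suppose that $|f_x|\ge1/2$. By (4),

$$|y|\le2\varepsilon,\qquad|f_z+\zeta f_y|\le3\varepsilon.$$

Write

$$(f_y,f_z)=\frac{\lambda(1,-\zeta)+\nu(\zeta,1)}{\sqrt{1+\zeta^2}}.$$

Then $|\nu|\le3\varepsilon$ and $\lambda^2+\nu^2=\gamma^2$, so $\gamma-3\varepsilon\le|\lambda|\le\gamma$. Hence

$$\big||f_z|-\gamma\varphi(|\zeta|)\big|\le6\varepsilon.\tag{8}$$

*Step 2: the first frame.* In frame $n-1$, let $\mathbf M=\mathbf d\times\mathbf f$, with $\mathbf d$ from (5). Then $M_x=\tau_n$ and $M_z=\tau_{n-1}$. The identity $\mathbf d\cdot\mathbf M=0$ gives $|M_y|\le1.11\varepsilon$, so $\|\mathbf M\|\le2\varepsilon$. Thus $\ell$ passes within $2\varepsilon$ of $\mathbf c$, and it makes an angle of at most $\varepsilon$ with the line spanned by $\mathbf d$.

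The vector $\mathbf d$ makes the angle $\pi/4$ with the $x$-axis of frame $n-1$. In frame $n-2$, the angle between $\ell$ and the $x$-axis is therefore within $0.101$ of $\pi/4$. The value $\gamma_0$ of $\gamma$ in this frame satisfies

$$0.63\le\gamma_0\le0.775.$$

Since $|f_x|\ge1/2$, the piercing point is within $2\varepsilon+4\varepsilon$ of $\mathbf c$. Hence $|\zeta-D|\le6\varepsilon$, and the frame is regular. As $\varphi$ is $1$-Lipschitz, (8) also gives $\big||f_z|-\gamma_0\varphi(D)\big|\le12\varepsilon$.

*Step 3: crossing an elbow from a regular frame.* Primes denote values in the next frame. The rotation preserves $f_x$, the plane $x=0$, and the distance from the elbow axis. Therefore

$$(1-y)^2+\zeta^2=(1-y')^2+\zeta'^2.$$

Step 1 applies in both frames, so $|\zeta'^2-\zeta^2|\le8\varepsilon$. Using $|\zeta|\ge0.98D$, and then (8) twice, we obtain

$$\big||\zeta'|-|\zeta|\big|\le\frac{9\varepsilon}D,\qquad\big||f_z'|-|f_z|\big|\le\frac{9\varepsilon}D+12\varepsilon\le\frac{10\varepsilon}D.\tag{9}$$

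*Step 4: crossing $Z_j$ from a regular frame.* Here $f_z'=f_z$ and $\|\mathbf f'-\mathbf f\|\le0.1$, so $|f_x'|\ge1/2$. In the new frame, the old piercing point has the same height and has $|x|\le0.2\varepsilon$. Moving along $\ell$ by at most $0.4\varepsilon$ reaches the new piercing point. Thus $|z'-z|\le\varepsilon$.

For $1\le j\le k$, let $\sigma_j$ be the sign of $\zeta=z-h_{j+1}$. Since $\zeta'=z'-h_j$ and $|\zeta|>\eta_j$,

$$\big||\zeta'|-|\zeta|-\sigma_j\eta_j\big|\le\varepsilon.\tag{10}$$

*Step 5: every frame is regular.* Consider a frame whose predecessors are all regular. It has $|f_x|\ge1/2$, so (8) applies. At most $k+1$ elbows and $k$ vertical joints have been crossed. Summing (9) and (10), together with the errors of Step 2, gives

$$\Big||\zeta|-D-\sum_{Z_j\text{ crossed}}\sigma_j\eta_j\Big|\le(k+6)\varepsilon+\frac{9(k+1)\varepsilon}D\le E,\tag{11}$$

$$\big|\gamma\varphi(|\zeta|)-\gamma_0\varphi(D)\big|\le18\varepsilon+\frac{10(k+1)\varepsilon}D\le E.\tag{12}$$

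By (3) and (11), $\big||\zeta|-D\big|\le0.015D$, and so $\varphi(|\zeta|)\ge0.98D$. The ratio $\varphi(D)/\varphi(|\zeta|)$ lies between $1$ and $D/|\zeta|$, hence in $[0.985,1.016]$. Now (12) yields

$$0.6<0.63\cdot0.985-0.006\le\gamma\le0.775\cdot1.016+0.006<0.8.$$

The frame is regular, which completes the induction.

*Step 6: the base.* In frame $2$, (8) gives $|f_z|\le0.03$, so $|f_y|\ge0.5$. After crossing $Z_0$ we have $|f_x'|\ge0.5$, $|f_y'|\ge0.4$ and $|y'|\le2\varepsilon$. Since

$$\tau(X_0)=y'f_z'-(z'+D)f_y',$$

it follows that $|z'+D|\le7.5\varepsilon$. By Step 4, frame $2$ has $|\zeta+D|\le9\varepsilon$. All of $Z_k,\dots,Z_1$ have been crossed on reaching this frame, so (11) gives $\Gamma\le E+9\varepsilon\le2E$. ∎

**Theorem 1 (Largest common velocity ball).** *For the manipulators of Section III-B and the position task,*

$$\frac{\delta\Gamma}{40n}\le r([\pm0.1])\le r([\pm\delta])\le\Gamma.\tag{13}$$

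*For the pose task, with the wrist appended, the same holds with $160$ in place of $40$.*

*Proof.* For the position task, combine (2) with the two lemmas. The upper bound also holds for the pose task, because a pure force at the end point produces no wrist torque.

For the lower bound, take a unit wrench with all torques at most $\varepsilon$ in magnitude. We may assume $\varepsilon\le1/4$. The Gram matrix of the wrist axes has off-diagonal entries $0,0,\pm\sin q$, where $q$ is the middle wrist angle. Its least eigenvalue is at least $0.9$, so $\|\boldsymbol\mu\|\le2\varepsilon$ and $\|\mathbf f\|\ge3/4$. By (1), the pure force $\mathbf f/\|\mathbf f\|$ has torques at most $4\varepsilon$. Lemma 2 now gives the claim. ∎

As an example, take $\delta=0.1$ and the position task with $11$ joints.

- The offsets $\eta=(1,2,3)\cdot10^{-5}$ give a singular configuration in $[\pm0.1]$.
- The offsets $\eta=(1,2,4)\cdot10^{-5}$ give none, and $2\cdot10^{-9}\le r\le10^{-5}$.

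### B. Limits of polynomial-time inner approximations

Partition asks whether given positive weights have a signed sum equal to zero. It is NP-complete for integers written in binary. Two further results are used.

- Partition is NP-complete for rational weights whose numerators and denominators are written in unary [12, Theorem 5].
- Under the Strong Exponential Time Hypothesis (SETH), for every $\beta<1$ there is $\beta'>0$ such that Subset Sum with $k$ items and target $T$ cannot be solved in time $O(T^\beta2^{\beta'k})$ [13].

**Theorem 2 (Inapproximability).** *Fix $m\in\{3,6\}$, a rational $\delta\in(0,0.1]$ and an integer $c\ge1$. The following hold for the manipulators of Section III-B, with $n$ part of the input.*

1. *It is NP-hard to distinguish $r([\pm\delta])=0$ from $r([\pm0.1])>0$. This holds even when all link lengths and offsets have polynomially bounded numerators and denominators.*
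2. *Even if $[\pm0.1]$ is promised to be free of singularities, it is NP-hard to compute a number $r'$ with*
$$2^{-n^c}\,r([\pm0.1])\le r'\le r([\pm\delta]).$$
3. *Under SETH, there is no $\beta<1$ for which $r([\pm\delta])$ can be computed to additive error $\varepsilon$ in time $\varepsilon^{-\beta}$ times a polynomial in the input size.*

*Proof.* Given weights $W_j$, put $W=\lceil\sum_jW_j\rceil$, $\kappa=\delta^2/(40W)$ and $\eta_j=\kappa W_j$. Then (3) holds, and $\Gamma=0$ exactly when a partition exists. Item 1 follows from Theorem 1 and [12].

For item 2, start from integer weights and append the weight $t=2^{-n^c}\delta/(640n)$, where $n$ counts the joints of the resulting manipulator. If the integers have a partition, then $\Gamma=\kappa t$. Otherwise $\Gamma\ge\kappa/2$. In both cases $\Gamma>0$, so the promise holds. Theorem 1 gives $r'\le\kappa t$ in the first case and $r'\ge2\kappa t$ in the second.

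For item 3, take a Subset Sum instance, discard the items larger than $T$, and let $S$ be the remaining total. Appending $|S-2T|$, if nonzero, gives an equivalent Partition instance with $W=O(kT)$. By Theorem 1 the radius is either zero or $\Omega(1/(k^2T))$. An algorithm as in item 3 would separate these cases in time $T^\beta\operatorname{poly}(k,\log T)$, contrary to [13]. ∎

Unless P = NP, every reliable polynomial-time method must therefore return radius zero on some box whose true radius is positive. This applies whatever enclosure or subdivision rule the method uses.

### C. Limits of bisection

For interval Jacobians, an exponential bound holds without any complexity assumption. It allows adaptive subdivision, the tightest entrywise enclosures, and exact solution of the relaxed problem.

**Theorem 3 (Number of boxes).** *In Section III-B, take the position task, $k$ odd and all $\eta_j=\delta^2/(40k)$. Then $r([\pm\delta])\ge\delta^3/(800n^2)$. Suppose that $[\pm\delta]$ is covered by boxes, and that on each box the base-frame Jacobian has an interval enclosure $[\mathbf J]$ for which $\Omega_{\forall\exists}([\mathbf J],[\dot{\mathbf q}])$ has nonempty interior. Then the number of boxes is at least*

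$$\binom k{(k+1)/2}\ge\frac{2^{n/2}}{3n}.$$

*Proof.* Since $\Gamma=\eta_1$, the bound on the radius follows from (13). We show that no box of the cover contains two distinct configurations $\mathbf q^\sigma,\mathbf q^{\sigma'}$ with $\sum_{j=1}^k\sigma_j=\sum_{j=1}^k\sigma_j'=1$.

Suppose that one does. The differences $\sigma_j-\sigma_{j-1}$ in (6) determine $\sigma$ and always sum to $2$. Some difference is therefore larger for $\sigma'$ than for $\sigma$. The angle of that elbow $X_j$ is larger by at least $2\arctan(0.99D)\ge D$. Starting at $\mathbf q^\sigma$, we may thus increase this angle alone by any $t\in[0,D]$ without leaving the box.

Work in the base frame, and keep fixed the force $\mathbf f$ given by Lemma 1 for $\sigma$. At $t=0$ all vertical axes meet $\ell$ in one point. Measured along $\ell$ from this point, the end point is at distance $2\sqrt2$, and each elbow $X_i$ is met at distance $(u_i/D)\sqrt{2+D^2}\le1.43$. The end point therefore lies at $\lambda\mathbf f$ from a point of $X_j$, with $\lambda\ge1$. Also, since $\ell=\ell_1^-$ in the base frame,

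$$\|\mathbf e_x\times\mathbf f\|^2\ge f_y^2\ge1.43^{-2}>0.48.$$

Let $\boldsymbol\omega$ be the direction of $X_j$. Rotations about the $X$ axes fix the vector $\mathbf e_x$, so (7) gives $\|\boldsymbol\omega-\mathbf e_x\|\le0.02$. The end point moves by $t\lambda\,\boldsymbol\omega\times\mathbf f$, up to an error of norm at most $\lambda t^2/2$. Hence

$$\tau_1(t)-\tau_1(0)\le-t\lambda(\boldsymbol\omega\times\mathbf f)\cdot(\mathbf e_x\times\mathbf f)+\frac{\lambda t^2}2\le-t\lambda\Big(0.46-\frac t2\Big)\le-0.4t.$$

Since $0<\tau_1(0)\le0.01D$, the torque $\tau_1$ vanishes at some $t^*\in[0,D]$.

Replace the first column of $\mathbf J(\mathbf q^\sigma)$ by its value at $t^*$. The resulting matrix $\mathbf A$ belongs to every interval enclosure on the box, and $\mathbf A^T\mathbf f=\mathbf 0$. The relaxed set then lies in a plane, which is a contradiction.

The last inequality follows from $\binom k{(k+1)/2}\ge2^k/(k+1)$ and $n=2k+5$. ∎

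### D. Spatial inner approximations with additive error

The hard instances of Theorem 2 are close to singular. The next theorem shows that this is unavoidable.

**Theorem 4 (Inner polytope with additive error).** *Let $m\in\{3,6\}$. Consider any serial revolute manipulator, in units such that $v_i\le1$ and*

$$\sum_{i<n}\|\mathbf c_{i+1}-\mathbf c_i\|+\|\mathbf p-\mathbf c_n\|\le1.$$

*Given $[\mathbf q]$ and $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a half-space representation of a polytope $Q$ with*

$$\{\mathbf b\mid\mathbf b+\varepsilon\mathcal B\subseteq V([\mathbf q])\}\subseteq Q\subseteq V([\mathbf q]).$$

*In particular, $(1-\varepsilon/r)V([\mathbf q])\subseteq Q$ whenever $\varepsilon\le r=r([\mathbf q])$.*

*Proof.* Place the origin at $\mathbf c_1$. The *state* in frame $i$ is the pair $(\mathbf w,\mathbf P)\in\mathbb R^{m+3}$ formed by a unit wrench and the end point. States have norm $O(1)$, and each change of frame acts on them as an isometry. On bounded sets, this action is $O(1)$-Lipschitz in the joint angle, and (1) is $O(1)$-Lipschitz in the state.

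For a mesh $\kappa\le1/n$, build a layered graph with nodes in $\kappa\mathbb Z^{m+3}$.

- Layer $n$ consists of points within $O(\kappa)$ of $\{(\mathbf w,\mathbf p)\mid\|\mathbf w\|=1\}$, and includes a rounding of each such state.
- A node of layer $i$ has one outgoing edge for each of $O(1/\kappa)$ angles of $[q_i]$, chosen to be $\kappa$-dense in it modulo $2\pi$.
- The edge leads to a grid point of layer $i-1$ within $O(\kappa)$ of the rotated node. Its weight is $v_i|\tau_i|$, evaluated at the node it leaves.

Because the changes of frame are isometries, rounding errors only add. Every path stays within $O(n\kappa)$ of the states of some admissible configuration and unit wrench. Conversely, every such pair is followed by a path to this accuracy. The path weight differs from $\sum_iv_i|\tau_i|$ by $O(n^2\kappa)$, and each layer has $O(\kappa^{-m-3})$ nodes.

For each node $\nu$ of layer $0$, let $\mathbf w_\nu$ be its wrench part and compute the least weight $C_\nu$ of a path to it from layer $n$. Since $g$ is $O(n)$-Lipschitz:

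1. $g(\mathbf w_\nu)\le C_\nu+O(n^2\kappa)$ for every $\nu$;
2. every unit $\mathbf w$ has a node with $\|\mathbf w-\mathbf w_\nu\|=O(n\kappa)$ and $C_\nu\le g(\mathbf w)+O(n^2\kappa)$.

Take $\kappa=\varepsilon/(Kn^2)$ for a sufficiently large absolute constant $K$, and put

$$Q=\{\mathbf b\mid(\forall\nu)\ \mathbf w_\nu\cdot\mathbf b\le C_\nu-\varepsilon/2\}.$$

Let $\mathbf b\in Q$. Item 2, applied in the direction of $\mathbf b$, gives $\|\mathbf b\|=O(n)$. Applied to any unit $\mathbf w$, it then gives

$$\mathbf w\cdot\mathbf b\le g(\mathbf w)-\varepsilon/2+O(n^2\kappa)\le g(\mathbf w).$$

Thus $\mathbf b\in V([\mathbf q])$. Conversely, if $\mathbf b+\varepsilon\mathcal B\subseteq V([\mathbf q])$, item 1 gives

$$\mathbf w_\nu\cdot\mathbf b\le g(\mathbf w_\nu)-\varepsilon\|\mathbf w_\nu\|\le C_\nu-\varepsilon/2.$$

The last assertion follows from convexity and $r\mathcal B\subseteq V([\mathbf q])$. ∎

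The manipulators of Theorem 3 have total length $O(n)$. For fixed $\delta$, Theorem 4 therefore certifies half of their true radius in polynomial time, whereas bisection needs exponentially many boxes to certify any positive radius.

### E. Planar inner approximations with relative error

The applications in [1] use a planar manipulator. In the plane a relative guarantee is possible, however close the box is to a singularity.

**Theorem 5 (Inscribed ball for planar manipulators).** *Consider the planar position task with rational link lengths $l_j>0$ and positive integer speed limits of sum $N$. Let the joint intervals be arcs whose endpoints are given by rational sines and cosines. For $\alpha\in(0,1)$, a number $r'$ with*

$$\frac{r([\mathbf q])}{1+4\alpha}\le r'\le r([\mathbf q])$$

*can be computed in time polynomial in the input size, $N$ and $1/\alpha$.*

*Proof.* Let $\theta_j$ be the direction of link $j$, measured from the force. By (2),

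$$r=\min\sum_iv_i\Big|\sum_{j\ge i}l_j\sin\theta_j\Big|\quad\text{subject to}\quad\theta_j-\theta_{j-1}\in[q_j]\ \ (j\ge2),\tag{14}$$

with angles taken modulo $2\pi$. Each term $l_j\sin\theta_j$ is a difference of consecutive inner sums, so its magnitude is at most the objective value.

It follows that $r=0$ exactly when every $[q_j]$ with $j\ge2$ contains a multiple of $\pi$. Otherwise $|\sin q|\ge s>0$ on one of these intervals, where $s$ is attained at an endpoint. Then $|\sin\theta_j|+|\sin\theta_{j-1}|\ge s$, and

$$\frac s2\min_jl_j\le r\le N\sum_jl_j.$$

A polynomially long list of powers of two therefore contains some $T\in[r,2r]$.

For each $T$ in the list, put $\kappa=\alpha T/(nN)$. Cover $\{\theta\mid l_j|\sin\theta|\le T\}$ by $O(nN/\alpha)$ closed arcs. Each arc carries an integer label $e$ such that $|l_j\sin\theta-e\kappa|\le\kappa$ on it. Such arcs are obtained from the sets where the error is at most $\kappa/2$, enlarged slightly so that their endpoints are rational points of the circle.

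Let $C_T$ be the least value of $\kappa\sum_iv_i|\sum_{j\ge i}e_j|$ over sequences of arcs containing a feasible point of (14). Put $C_T=\infty$ if there is no such sequence. Replacing the terms by labels changes the objective by at most $\alpha T$. Thus $C_T+\alpha T\ge r$ for every $T$, and $C_T+\alpha T\le r+2\alpha T$ when $T\ge r$. We may return

$$r'=\frac{\min_T(C_T+\alpha T)}{1+4\alpha}.$$

To compute $C_T$, proceed from $j=n$ to $j=1$. The partial label sum and the partial cost, in units of $\kappa$, take polynomially many integer values. For each pair of values, store the set of attainable $\theta_j$. A step subtracts the joint interval, intersects with a labeled arc, and takes unions.

Each stored set is a finite union of closed arcs. Every lower endpoint at level $j$ is the lower endpoint of a labeled arc at some level $i\ge j$, shifted by $-(\overline q_{j+1}+\dots+\overline q_i)$. The same holds for upper endpoints, with $\underline q$ in place of $\overline q$. There are thus polynomially many possible endpoints. All are rational points of polynomial bit length, so the computation is exact and takes polynomial time. ∎

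### F. Inner approximations summary

| Problem | Result | Source |
|---|---|---|
| Membership in $\Omega_{\forall\exists}$, fixed $m$ | Polynomial time | [1] |
| Spatial radius, relative error | No finite factor in polynomial time unless P = NP | Theorem 2 |
| Spatial radius, bisection with interval Jacobians | At least $2^{n/2}/(3n)$ boxes on an explicit family | Theorem 3 |
| Spatial radius, normalized additive error $\varepsilon$ | Polynomial in $1/\varepsilon$, with exponent at least $1$ under SETH | Theorems 2 and 4 |
| Planar radius, small integer speed limits | Fully polynomial relative scheme | Theorem 5 |

## V. Applications

### A. Evaluating the distance to a singularity

Let $\rho$ be the distance, in the maximum norm, from a given configuration to the singular set. It determines how large a box around that configuration can be certified.

In the reduction of Theorem 2, take $\delta=2^{-n^c}/20$, which has polynomial bit length. At $\mathbf q=\mathbf 0$, Theorem 1 gives $\rho\le\delta$ if a partition exists, and $\rho>0.1$ otherwise. For spatial position and pose tasks, it is therefore NP-hard to approximate $\rho$ within a factor $2^{n^c}$, for every fixed $c$.

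### B. Evaluating dexterity

The least singular value of $\mathbf J(\mathbf q)$ is the minimum of $\|\boldsymbol\tau\|$ over unit wrenches. The proof of Theorem 1 bounds $\|\boldsymbol\tau\|_\infty$ from below and $\|\boldsymbol\tau\|_1$ from above. Theorems 1 and 2 therefore also hold with $r$ replaced by the minimum of this singular value over the box.

### C. Evaluating outer bounds on forces

Safety analysis may require a bound on the largest force that some configuration in the box can sustain. With unit torque limits, this force is the reciprocal of the least value of $\|\boldsymbol\tau\|_\infty$ over configurations and unit forces.

For the position task of Section III-B on $[\pm\delta]$, the lemmas place it between $1/\Gamma$ and $40n/(\delta\Gamma)$. It is infinite exactly when $\Gamma=0$. Deciding whether a finite outer bound exists is thus co-NP-hard.

## VI. Conclusion

Unless P = NP, no polynomial-time refinement of the set-based approach of [1] can recover a guaranteed fraction of the common velocity ball for all spatial serial manipulators. This remains true with exact geometry and arbitrarily narrow joint intervals. The bounds concern a growing number of joints and do not restrict methods for one fixed robot.

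The difficulty of approximation is confined to boxes whose capability is very small relative to the reach and speed of the manipulator. For other boxes, following the wrench along the chain gives reliable inner polytopes in polynomial time, and can be exponentially faster than bisection. The best exponent of $1/\varepsilon$ in the spatial case and the complexity of computing the planar radius exactly are left open.

## References

[1] J. K. Pickard, V. Padois, M. Hladík, and D. Daney, "Efficient set-based approaches for the reliable computation of robot capabilities," arXiv:2104.00279, 2021.

[2] M. Gouttefarde, D. Daney, and J.-P. Merlet, "Interval-analysis-based determination of the wrench-feasible workspace of parallel cable-driven robots," *IEEE Trans. Robotics*, vol. 27, no. 1, pp. 1–13, 2011.

[3] P. Holmes *et al.*, "Reachable sets for safe, real-time manipulator trajectory design," arXiv:2002.01591, 2020.

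[4] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, pp. 1–9, 1993.

[5] K. Sugimoto, J. Duffy, and K. H. Hunt, "Special configurations of spatial mechanisms and robot arms," *Mechanism and Machine Theory*, vol. 17, no. 2, pp. 119–132, 1982.

[6] C. Borcea and I. Streinu, "Singularities of hinge structures," arXiv:0812.1373, 2008.

[7] J. W. Burdick, "A recursive method for finding revolute-jointed manipulator singularities," *ASME J. Mechanical Design*, vol. 117, pp. 55–63, 1995.

[8] A. A. Almarkhi and A. A. Maciejewski, "Singularity analysis for redundant manipulators of arbitrary kinematic structure," in *Proc. ICINCO*, vol. 2, 2019, pp. 42–49.

[9] J. Hopcroft, D. Joseph, and S. Whitesides, "On the movement of robot arms in 2-dimensional bounded regions," *SIAM J. Comput.*, vol. 14, no. 2, pp. 315–333, 1985.

[10] M. Soss and G. T. Toussaint, "Geometric and computational aspects of polymer reconfiguration," *J. Math. Chem.*, vol. 27, no. 4, pp. 303–318, 2000.

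[11] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, no. 4, pp. 463–468, 1975.

[12] D. Wojtczak, "On strong NP-completeness of rational problems," arXiv:1802.09465, 2018.

[13] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," *ACM Trans. Algorithms*, vol. 18, no. 1, 2022.
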